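# What Does a Nearest Neighbour Gaussian Process Believe? Kernel Forgetting and a Logarithmic Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest neighbour Gaussian process (GPnn) regression supplies a predictive distribution for each new response. We ask what data must look like for all of these distributions to be exactly right. The answer is far from the GP being approximated. With $m$ neighbours and $n$ points, the covariance between two nearby locations decays like $n^{-2\eta}$, where $\eta=\sigma_\xi^2/(\sigma_\xi^2+m\sigma_f^2)$, in every dimension and for every Hölder kernel. When $\eta<1/2$ the rescaled field converges to a generalised field with a power-law singularity, and debiasing the predictor gives a log-correlated field instead. Even for large fixed $m$, only a fraction of the signal variance survives, and this fraction tends to an explicit constant $\kappa_d<1$ as $m\to\infty$. When $m$ grows and the first $\mathrm{poly}(m)$ responses are drawn exactly, the GP covariance is recovered if and only if $m/\log n\to\infty$. We find the limiting covariance throughout the critical window. The process studied is also the random-order response Vecchia approximation, and the output of sequential Gaussian simulation with a nugget.

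## 1 Introduction

We begin by recalling the predictor. Let $c$ be a positive semidefinite kernel with $c(x,x)=1$, with the length-scale absorbed into $c$. Let $\sigma_f^2>0$ be the kernel scale, $\sigma_\xi^2>0$ the noise variance, and $\lambda=\sigma_\xi^2/\sigma_f^2$. At a point $x$, GPnn takes the set $N$ of the $m$ Euclidean-nearest training inputs (all of them if there are fewer) and predicts $\mathcal N(\mu,v)$, where

$$
w=(c_{NN}+\lambda I)^{-1}c_{Nx},\qquad \mu=w^Ty_N,\qquad v=\sigma_\xi^2+\sigma_f^2(1-c_{Nx}^Tw). \tag{1}
$$

Allison, Stephenson, F and Pyzer-Knapp [1] showed that, as the training set grows, the mean squared error (MSE) of (1) comes within a factor of about $1+1/m$ of the best possible, even if the kernel is wrong. After one scalar correction the predictive variances are also well calibrated.

The predictions of an exact GP are the conditional distributions of its prior, so sampling from them one point at a time reproduces that prior. GPnn has an implicit prior in the same sense. It is the law obtained by drawing each new response from (1) and adding it to the training set. This paper determines the large-sample covariance of that law.

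## 2 Background and Paper Outline

The robustness found in [1] arises because the neighbours collapse onto the test point. Whatever the kernel, each weight then tends to $\gamma=1/(m+\lambda)$, and $v$ tends to $v_\infty=\sigma_\xi^2(1+\gamma)$. The weights sum to slightly less than one. This costs almost nothing in a single prediction, and Allison, Maciazek and Stephenson [2] remove it by multiplying $\mu$ by $1/(m\gamma)$, leaving $v$ unchanged. We treat both versions by setting

$$
\rho=\begin{cases}m\gamma&\text{for the standard rule (1)},\\ 1&\text{for the debiased rule of [2]},\end{cases}\qquad\qquad \eta=1-\rho .
$$

When responses are generated sequentially, the $n$th depends on the earliest ones through chains of about $\log n$ predictions. Errors of order $1/m$ compound along these chains. We analyse them using two random walks that run backwards through the nearest neighbour graph.

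**Key contributions:** the exact rate at which the implicit prior forgets its kernel (Theorem 1); its scaling limit (Theorem 2); a universal loss of variance that persists as $m\to\infty$ (Theorem 3); and the sharp threshold $m\asymp\log n$, with explicit limits across the transition (Theorem 4). Full proofs are in Appendix A.

## 3 The Self-Generated Process

Inputs arrive in $\mathcal D=[0,1]^d$ as a Poisson process of intensity $g(x)\,dx\,dt$, where $g$ is a probability density. Let $t_q$ be the arrival time of the input $q$, and let $S_t=\{q:t_q<t\}$. Thus $S_n$ is an i.i.d. sample of Poisson$(n)$ size. Write $\mu_t(x)$ and $v_t(x)$ for the predictive mean and variance computed from $S_t$. The **self-generated process** is

$$
y_q=\mu_{t_q}(q)+v_{t_q}(q)^{1/2}Z_q, \tag{2}
$$

where the $Z_q$ are independent standard normal variables.

Test responses at time $n$ are drawn from $\mathcal N(\mu_n(x),v_n(x))$, independently given the training data. Their covariance at distinct points and their variance are

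$$
C_n(x,x')=\mathbb E[\mu_n(x)\mu_n(x')],\qquad V_n(x)=C_n(x,x)+\mathbb E\,v_n(x).
$$

Expectations are over both inputs and responses. For responses from the parent GP the corresponding values are $\sigma_f^2c(x,x')$ and $\sigma_f^2+\sigma_\xi^2$.

**Note:** The performance measures of [1] cannot distinguish the two laws. For the standard rule, the prediction error given the inputs is exactly $\mathcal N(0,v_n(x))$ under both. The expected MSE, negative log likelihood and calibration therefore agree for every $n$.

## 4 Limits with a Fixed Number of Neighbours

**Assumptions:** Throughout the paper, $g$ is continuous and strictly positive on $\mathcal D$, and $1-c(x,x')\le K|x-x'|^\alpha$ for some $K<\infty$ and $\alpha\in(0,1]$. This covers the RBF and all Matérn kernels. Stationarity is not needed.

**Result:** Fix $m$, let $n\ge1$, and put $u=\max\{1,\min(n,|x-x'|^{-d})\}$. We write $\asymp$ for two-sided bounds with positive constants independent of $n,x,x'$.

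**Theorem 1 (Kernel forgetting).** *There are constants $K,u_0$ such that:*

1. *For the standard rule, $|C_n(x,x')|\le K(u/n)^{2\eta}$ always, and $C_n(x,x')\asymp(u/n)^{2\eta}$ when $u\ge u_0$.*
2. *For the debiased rule, $C_n(x,x')\asymp\log u$ when $u\ge u_0$. In particular $V_n(x)\asymp\log n$ for large $n$.*
3. *For either rule, the ratio of the values of $C_n(x,x')$ for any two kernels, with the same $\sigma_f^2$ and $\sigma_\xi^2$, tends to $1$ as $u\to\infty$.*

**Theorem 2 (Scaling limit).** *For either rule and $x\ne x'$, the limit $\Psi(x,x')=\lim_{n\to\infty}n^{2\eta}C_n(x,x')$ exists. For small $|x-x'|$,*

$$
\Psi(x,x')\asymp\begin{cases}|x-x'|^{-2d\eta}&\text{(standard)},\\ \log(1/|x-x'|)&\text{(debiased)}.\end{cases}
$$

*If $\eta<1/2$, then for each bounded measurable $\phi$ the variables $n^\eta\int\phi\,\mu_n\,dx$ converge in $L^2$. The limiting generalised field is Gaussian given the inputs, and its unconditional covariance kernel is $\Psi$.*

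To describe the variance, let $s_1<s_2<\cdots$ be a Poisson process of rate $2$ on $(0,\infty)$, and let $U_1,U_2,\dots$ be independent uniform points of the unit ball of $\mathbb R^d$. Define

$$
Y=\sum_{k\ge1}e^{-s_k/d}U_k,\qquad \kappa_d=\mathbb P(|Y|\le1)\in(0,1). \tag{3}
$$

**Theorem 3 (Loss of variance).** *For the standard rule and $x$ in the interior of $\mathcal D$,*

$$
\lim_{n\to\infty}V_n(x)=\sigma_\xi^2+\kappa(m,d,\lambda)\,\sigma_f^2,
$$

*where $\kappa$ does not depend on $c$, $g$ or $x$. Moreover $\kappa=1$ for $m=1$, $\kappa<1$ for every $m\ge2$, and $\kappa(m,d,\lambda)\to\kappa_d$ as $m\to\infty$.*

*Proof sketch.* Expanding (2) expresses $C_n$ as a weighted count of the meetings of two backward walks, each step carrying a factor of about $\rho$. We remove these factors by slowing the walks down, at a cost of $(t/n)^{2\eta}$ down to time $t$ while they are apart. The slowed walks first meet at a time of order $u$, which gives Theorem 1. They forget their starting times, which gives Theorem 2. Theorem 3 comes from a conservation law: variance is lost precisely while one walk is outside the neighbour set of the other. See A.3 and A.4.

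**Interpretation:** Under the standard rule, responses at any two fixed locations become uncorrelated. Debiasing prevents this, but makes the variance diverge. In both cases the short-range covariance no longer depends on the kernel. For the simulation settings of [1] ($m=400$, $\lambda=1/9$) we have $2\eta\approx0.0006$, so the effect is negligible. For $m=10$ and $\lambda=1$ we have $2\eta=2/11$. Each thousandfold increase in $n$ then eventually multiplies the covariance by about $0.28$.

**Remark.** For the standard rule, $\eta<1/2$ means $m\sigma_f^2>\sigma_\xi^2$. Integrating Theorem 1 over a small fixed ball shows that the average of $\mu_n$ there has variance of order $n^{-2\eta}$, $(\log n)/n$ or $1/n$, according as $\eta$ is below, at or above $1/2$. The same trichotomy occurs in Friedman's urn [3].

**Remark.** Rough quadrature, not used in any proof, gives $\kappa_1\approx0.91$ and $\kappa_2\approx0.66$. Since $\mathbb E|Y|^2=d^2/(d+2)$ and $\operatorname{Var}|Y|^2\le 5d/2$, Chebyshev's inequality gives $\kappa_d=O(1/d)$.

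## 5 How Many Neighbours Preserve the Kernel?

We now let $m$ grow. In the **seeded process**, the responses on $S_{n_0}$ are drawn exactly from the parent GP, including its noise, and (2) is used afterwards.

**Theorem 4 (Logarithmic threshold).** *There is $p=p(\alpha,d)$ with the following property. Suppose that*

$$
m\to\infty,\qquad n\ge n_0\ge m^p,\qquad \frac{\log(n/n_0)}{m}\to\theta\in[0,\infty].
$$

*Let $x\neq x'$ be interior points of $\mathcal D$. For the seeded process with the standard rule,*

$$
C_n(x,x')\to e^{-2\lambda\theta}\sigma_f^2c(x,x'),\qquad V_n(x)\to\sigma_\xi^2+\sigma_f^2\left\{e^{-2\lambda\theta}+\kappa_d\,(1-e^{-2\lambda\theta})\right\}.
$$

*With the debiased rule,*

$$
C_n(x,x')\to\sigma_f^2c(x,x'),\qquad V_n(x)\to\sigma_f^2+\sigma_\xi^2(1+2\kappa_d\theta).
$$

The proof is in A.4.

**Interpretation:** Take $n_0=m^p$, so that $\theta=\lim(\log n)/m$. Either rule recovers the covariance and variance of the parent GP if and only if $m/\log n\to\infty$. In the critical window the seed has only polylogarithmic size. There the standard rule keeps the shape of the kernel but attenuates it. A fraction $\kappa_d$ of the lost signal variance reappears as an extra nugget, and the rest disappears.

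## 6 Discussion

**Related work:** The results of [1], and the consistency theorems and rates of [2], concern prediction when the data come from a fixed function or field. They do not address the joint law defined by the predictor. Reading a prior off a sequence of predictive distributions is the viewpoint of Fong, Holmes and Walker [4].

Given the inputs, (2) with the standard rule is Vecchia's approximation [5] in random order, applied to noisy responses. It is also the response NNGP of [6]. Katzfuss and Guinness [7] prove a Kullback–Leibler ordering in which conditioning on responses is no better than conditioning on latent values. Fixed-domain theory for Vecchia approximations appears in [8, 9], with an emphasis on inference. In geostatistics the recursion is known as sequential Gaussian simulation, and Emery and Peláez [10] assess its accuracy by computing its covariance on given finite configurations. We know of no earlier derivation of the exponent $2\eta$, the scaling limit, the constant $\kappa_d$ or the threshold in Theorem 4.

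Representing a covariance by two dual walks is classical for linear interacting systems [11]. The closest probabilistic work is Aldous's study of Poissonian colouring [12]. We take from it the reversal of time into a thinning process. For one neighbour in the plane, without weights, it also proves displacement and coalescence estimates analogous to Lemmas 7 and 9. Here the walks can separate after meeting and carry signed weights. The change of measure in Lemma 6 and the conservation law in Lemma 10 deal with these features.

**Limitations and Future Research:** Nothing here contradicts the accuracy of GPnn on observed data. The results concern its use as a joint model or a simulator. They assume random order and a Poisson sample size, and the covariances are averaged over the inputs. Theorems 1–3 need no seed, but we have not removed it from Theorem 4. Doing so requires control of the early steps, where the weights are far from equal. Maximin orderings also remain open.

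## A Theoretical Results

Constants $K$ may change from line to line and may depend on $d,g,c,\sigma_f,\sigma_\xi$. They depend on $m$ only where $m$ is declared fixed. Time runs backwards, and all rates are per unit of $\log t$. We repeatedly use

$$
\mathbb P(\mathrm{Poisson}(z)\le m)\le2^me^{-z/2}. \tag{4}
$$

### A.1 Preliminary results

Let $R_t(z)$ be the distance from $z$ to its $(m+1)$th nearest point of $S_t$, with $R_t(z)=\sqrt d$ if $|S_t|\le m$. It is nonincreasing in $t$. Missing neighbours are given weight zero.

**Lemma 5 (Nearly equal weights).** *There is $F=Km^{3/2}\ge 1$ such that, when (1) is computed at $z$ from any set containing $S_t\setminus\{z\}$,*

$$
\max_{i\le m}|w_i/\gamma-1|+|v-v_\infty|\le F\min\{1,R_t(z)^\alpha\}.
$$

*Proof.* If $|S_t|>m$, there are $m$ neighbours, all within $R=R_t(z)$ of $z$. The vector

$$
(c_{NN}+\lambda I)(w-\gamma\mathbf 1)=(c_{Nz}-\mathbf 1)+\gamma(\mathbf 1\mathbf 1^T-c_{NN})\mathbf 1
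$$

has entries $O(R^\alpha)$. Hence $\|w-\gamma\mathbf 1\|_2\le K\sqrt mR^\alpha$ and $c_{Nz}^Tw=m\gamma+O(mR^\alpha)$. The claim follows from $1-m\gamma=\lambda\gamma$ and $R\le\sqrt d$. If $|S_t|\le m$, use $\|w\|_2\le\sqrt m/\lambda$ and $0\le v\le\sigma_f^2+\sigma_\xi^2$. ∎

**Definition (Backward walkers).** As $t$ decreases, each point $q$ is deleted at time $t_q$. Given the points present, deletions occur independently at rate one. A *walker from $(x,n)$* jumps at time $n$ from $x$ to its $i$th nearest point, with $i$ uniform on $\{1,\dots,m\}$. Whenever its site is deleted, it jumps to the $i$th nearest remaining point, with a fresh index $i$. It dies if there is no such point. Each jump carries the factor $w_i/\gamma$, computed at the point of departure.

Take walkers $X,X'$ from $(x,n)$ and $(x',n')$, in the same point process and with independent indices. For $t\le n\wedge n'$ we use the following notation.

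- $J_t$ counts the jumps of both walkers at times $\ge t$, including the initial ones. $W_t$ is the product of their factors.
- $M_t$ is the event that both walkers are alive and $X_t=X'_t$.
- $\ell_t=\int_t^{n\wedge n'}1_{M_s}\,ds/s$, and $f_t=e^{\eta^2\ell_t}1_{M_t}$.
- On $M_t$, $\bar v_t$ is the variance (1) at the common site, computed from the other points present. Otherwise $\bar v_t=v_\infty$.

Let $Q$ be the law under which a site holding $k$ walkers is deleted at rate $\rho^k$ instead of rate one.

**Lemma 6 (Covariance formula).** *If $Z$ is determined by the history down to time $t$ and vanishes when either walker is dead, then*

$$
\mathbb E[\rho^{J_t}Z]=\rho^2\left(\frac{t^2}{nn'}\right)^{\eta}\mathbb E_Q[e^{\eta^2\ell_t}Z]. \tag{5}
$$

*For the unseeded process,*

$$
(nn')^\eta\,\mathbb E[\mu_n(x)\mu_{n'}(x')]=\rho^2\,\mathbb E_Q\Phi,\qquad \Phi=\int_0^{n\wedge n'}t^{2\eta}f_tW_t\bar v_t\,\frac{dt}t. \tag{6}
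$$

*Proof.* Under either rule, the coefficient of the $i$th neighbour in $\mu$ is $m^{-1}\rho\,(w_i/\gamma)$. Iterating (2) gives $\mu_n(x)=\sum_qG(q)\,v_{t_q}(q)^{1/2}Z_q$. Here $G(q)$ is the average, over the walker's indices, of the product of the terms $\rho w_i/\gamma$ along its path to $q$, counted as zero if it misses $q$. Two walkers both visit $q$ exactly when both are there just before its deletion. Since deletions have rate one, the compensation formula gives

$$
\mathbb E[\mu_n(x)\mu_{n'}(x')]=\int_0^{n\wedge n'}\mathbb E[\rho^{J_t}W_t\bar v_t;M_t]\,\frac{dt}t. \tag{7}
$$

All terms are integrable, because the factors are bounded and $|S_{n\vee n'}|$ has all exponential moments.

When both walkers survive to time $t$, the likelihood ratio of the two jump processes is

$$
\frac{dQ}{d\mathbb P}=\rho^{J_t-2}\exp\{\eta\log(n/t)+\eta\log(n'/t)-\eta^2\ell_t\},
$$

because $1-\rho=\eta$ and $1-\rho^2=2\eta-\eta^2$. This proves (5), and (6) follows from (7). ∎

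We realise $Q$ as follows. Give each point $q$ a clock that rings at $t_q$ and at rate one below $t_q$. A ring at a site holding $k$ walkers is accepted with probability $\rho^k$, and acceptance deletes the site. Each ring carries its own uniform acceptance mark and an index for each walker. A point survives a ring only if it is occupied, and it then stays occupied until deleted. Therefore

$$
\text{the set of points present at time }t\text{ is }S_t\cup\{X_t,X'_t\}, \tag{8}
$$

omitting any walker that is dead or has not started. Each walker jumps at rate at most one. A lone walker is constructed in the same way. From now on, norms $\|\cdot\|_k$ are those of $L^k(Q)$.

### A.2 Estimates for the walkers

For a walker from $(x,n)$, let $D_t$ be the maximum of $|z-x|+R_s(z)$ over its jumps at times $s\ge t$, where $z$ is the point of departure. By (8), every neighbour it has considered lies within $D_t$ of $x$.

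**Lemma 7 (Displacement).** *For a lone walker or either member of a pair, and each $k\ge1$, we have $\|D_t\|_k\le K_k(m/t)^{1/d}$.*

*Proof.* Fix $\varepsilon\in(0,1)$ and let $\xi_t=\sup_{z\in\mathcal D}\{R_t(z)-\varepsilon|z-x|\}$. Suppose $\xi_t>r$. Then for some integer $j\ge1$ and some $z$ with $(j-1)r\le|z-x|<jr$, we have $\sqrt d\ge R_t(z)>\varepsilon jr$.

Cover $\mathcal D\cap B(x,jr)$ by $K_\varepsilon$ balls of radius $\varepsilon jr/2$ centred in $\mathcal D$. The ball containing $z$ holds at most $m$ points of $S_t$. By (4),

$$
Q(\xi_t>r)\le K_\varepsilon\sum_{j\ge1}2^m\exp\{-t(jr)^d/K_\varepsilon\}.
$$

Thus $\|\xi_t\|_{2k}\le K_{k,\varepsilon}(m/t)^{1/d}$.

A jump from $z$ at time $s$ satisfies $|z-x|+R_s(z)\le(1+\varepsilon)|z-x|+\xi_s$. Let $N_j$ count the walker's jumps in $[t,te^{j+1})$. Iterating, and using that $\xi_s$ is nonincreasing in $s$, gives

$$
D_t\le\sum_{j\ge0}\xi_{te^j}\,N_j(1+\varepsilon)^{N_j}.
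$$

The variable $N_j$ is stochastically dominated by $1+\mathrm{Poisson}(j+1)$. For $\varepsilon$ small in terms of $k$ and $d$, it follows that $\|N_j(1+\varepsilon)^{N_j}\|_{2k}\le K_ke^{j/(2d)}$. Apply Cauchy–Schwarz and sum over $j$. ∎

**Lemma 8 (The kernel is a perturbation).** *Let $\beta=\alpha/(4d)$. There is $p=p(\alpha,d)\ge2$ such that, for $t\ge\max(K,m^p)$,*

$$
\|W_t-1\|_4+\|W_t\bar v_t-v_\infty\|_4+\mathbb E|v_t(x)-v_\infty|\le Kt^{-\beta}.
$$

*For fixed $m$, the left side is bounded uniformly in $t,n,n',x,x'$.*

*Proof.* Let $T=\sup\{s:\sup_zR_s(z)>s^{-1/(2d)}\}$, with $T=0$ if this set is empty. Partition $\mathcal D$ into $O(e^{j/2})$ equal cubes of diameter at most $e^{-(j+1)/(2d)}$. If each holds more than $m$ points of $S_{e^j}$, then no $s\in[e^j,e^{j+1}]$ belongs to the set defining $T$. So (4) gives

$$
Q(T\ge s)\le Ke^{-\sqrt s/K}\qquad(s\ge Km^2).
$$

Choose $p$ and the lower bound on $t$ so that $t\ge Km^2$, $t^\beta\ge F$ and $t^{1/4}\ge(1+F)^{24}$.

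Let $G=\sum(t/s)^{2\beta}$, summed over the jumps of both walkers at times $s\ge t$. Each walker has rate at most one, and $\int_t^\infty(e^{k(t/s)^{2\beta}}-1)\,ds/s$ is finite and independent of $t$. Hence each exponential moment of $G$ is bounded uniformly.

On $\{T<t\}$, Lemma 5 gives

$$
|W_t-1|\le e^{t^{-\beta}G}-1\le t^{-\beta}e^G,
$$

and both $\bar v_t$ and $v_t(x)$ are within $t^{-\beta}$ of $v_\infty$.

On $\{te^{j-1}\le T<te^j\}$, we have $|W_t|\le e^G(1+F)^{N}$, where $N$ counts the jumps of both walkers in $[t,te^j]$. Cauchy–Schwarz and Poisson domination give $\mathbb E_Q(1+F)^{12N}\le\exp\{(j+1)(1+F)^{24}\}$. By Hölder's inequality with three equal exponents,

$$
\mathbb E_Q[W_t^4;T\ge t]\le K\sum_{j\ge1}\exp\left\{(j+1)t^{1/4}-\sqrt{te^{j-1}}/K\right\}\le Ke^{-\sqrt t/K}.
$$

Predictive variances are bounded, so the first claim follows.

For fixed $m$, put $t_1=\max(K,m^p)$. By (8), the walkers make at most $2|S_{t_1}|+6$ jumps below time $t_1$. Each factor is at most $1+F$ in absolute value, and $|S_{t_1}|$ has all exponential moments. The argument above also bounds $\|W_{t_1}\|_8$, after enlarging $t_1$. Cauchy–Schwarz gives the second claim. ∎

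**Lemma 9 (Meeting).** *Fix $m$ and let $u=\max\{1,\min(n,n',|x-x'|^{-d})\}$.*

*(a) $\|f_t\|_4\le K\min\{(u/t)^{\eta^2},(u/t)^3\}$. If $\eta=0$, then also $\|f_t\|_4\le t^{1/4}$.*

*(b) There are $\delta>0$ and $t_*>1$ such that $Q(M_s\text{ for all }s\in[t/e^2,t/e])\ge\delta$ whenever $t_*\le t\le u$.*

*(c) Run lone walkers from $(x,n)$ and $(x,\hat n)$ with the same clocks, marks and indices. For fixed $t$, the probability that their states differ at time $t$ tends to zero as $n,\hat n\to\infty$.*

*Proof.* (a) Let $\tau\le n\wedge n'$ be the largest time at which the walkers are together, or zero if they never meet. If $\tau\ge t$, then $D_t+D'_t\ge|x-x'|$. Lemma 7 therefore gives $\|\tau\|_k\le K_ku$ for all $k$. The first bound follows from $f_t\le(\tau/t)^{\eta^2}1_{\{\tau\ge t\}}$. If $\eta=0$, every ring is accepted. Then $M_t$ requires $S_t\neq\emptyset$, which has probability at most $t$.

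(b), (c) Let $B=B(x,At^{-1/d})$, and let $3B$ be the concentric ball of three times the radius. Call time $t$ *good* if both walkers are alive and in $B$, $S_t$ meets $B$, and $|S_t\cap3B|\le A'$. Given $\varepsilon>0$, Lemma 7 and (4) let us choose $A,A',t_*$ so that each relevant $t\ge t_*$ is good with probability at least $1-\varepsilon$. In (b) this uses $|x-x'|\le t^{-1/d}$.

At a good time choose a target $q$. In (b), let $q=X'_t$. In (c), let $q$ be one of the walkers' sites if either belongs to $S_t$, choosing one that does. Otherwise let $q$ be any point of $S_t\cap B$. Consider the event that:

- during $[t/e,t]$, every point of $S_t\cap3B$ other than $q$ and the walkers' sites rings;
- after that, and still during $[t/e,t]$, each walker's site other than $q$ rings for the first time since $t$, and the ring is accepted with index $1$;
- $q$ does not ring during $[t/e^2,t]$.

This event involves at most $A'+2$ clocks, so its conditional probability is at least some $\delta'>0$. On it, $q$ is the nearest remaining point to each walker that jumps, since points outside $3B$ are further away. Both walkers therefore sit at $q$ throughout $[t/e^2,t/e]$. Taking $\varepsilon=1/2$ proves (b).

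In (c), walkers that coincide remain equal, by (8). Let $\pi_j$ be the probability that they differ at time $(n\wedge\hat n)e^{-j}$. While that time exceeds $t_*$, we have $\pi_{j+1}\le\pi_j-\delta'(\pi_j-\varepsilon)$. Hence $\pi_j\le\varepsilon+(1-\delta')^j$. Let $n,\hat n\to\infty$ and then $\varepsilon\to0$. ∎

### A.3 Covariance limit proofs

*Proof of Theorem 1.* Take $n'=n$. The quantity $I=\int_0^nt^{2\eta}\,\mathbb E_Qf_t\,dt/t$ does not depend on the kernel. By (6) and Lemma 8,

$$
|n^{2\eta}C_n(x,x')-\rho^2v_\infty I|\le K\int_0^nt^{2\eta}\|f_t\|_4\min(1,t^{-\beta})\,\frac{dt}t. \tag{9}
$$

Suppose $\eta>0$, so that $\eta^2<2\eta<3$. Substitute $t=uz$ and apply Lemma 9(a). Both $I$ and the right side of (9) are $O(u^{2\eta})$. By dominated convergence, the latter is $o(u^{2\eta})$ as $u\to\infty$. Lemma 9(b) with $t=u$ gives $I\ge\delta(u/e^2)^{2\eta}$.

Suppose $\eta=0$. Lemma 9(a) gives $I\le K(1+\log u)$ and shows that the right side of (9) is $O(1)$. Lemma 9(b), applied at $t=u,u/e,u/e^2,\dots$, gives $I\ge\delta(\log u-K)$.

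In both cases $n^{2\eta}C_n(x,x')=\rho^2v_\infty I\,(1+o(1))$ as $u\to\infty$. All three claims follow. ∎

*Proof of Theorem 2.* Let $r=|x-x'|>0$. Minkowski's inequality and Lemmas 8 and 9(a) give, uniformly in $n,n'$,

$$
\|\Phi\|_2\le Kr^{-2d\eta}\quad(\eta>0),\qquad\|\Phi\|_2\le K(1+|\log r|)\quad(\eta=0). \tag{10}
$$

We show that $\mathbb E_Q\Phi$ converges as $n,n'\to\infty$ independently. Using the same clocks, marks and indices, construct the pairs with starting times $(n,n')$ and $(\hat n,n')$, and the three corresponding lone walkers. Hats denote quantities for the second pair.

Fix a large $t$. Let $E$ be the event that all three lone walkers have $D_t<r/3$ and that the two started from $x$ agree at time $t$. By Lemmas 7 and 9(c), $\limsup Q(E^c)\le Kr^{-1}t^{-1/d}$ as $n,\hat n,n'\to\infty$.

On $E$, the members of each pair consider disjoint regions down to time $t$, so they follow the lone walkers and do not meet. The two pairs have the same state at time $t$ and evolve identically afterwards. Thus $\Phi=W_t\Phi^\circ$ and $\hat\Phi=\hat W_t\Phi^\circ$ for a common $\Phi^\circ$, which gives

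$$
\Phi-\hat\Phi=(1-\hat W_t)\Phi-(1-W_t)\hat\Phi\quad\text{on }E.
$$

By (10) and Lemma 8, $|\mathbb E_Q\Phi-\mathbb E_Q\hat\Phi|\le K_r\{t^{-\beta}+Q(E^c)^{1/2}\}$. The same argument applies to a change of $n'$. Since $t$ is arbitrary, the left side of (6) is Cauchy and has a double limit $\Psi(x,x')$. Theorem 1 gives its order near the diagonal.

If $\eta<1/2$, the bounds (10) are integrable over $\mathcal D^2$. With $\Xi_n=n^\eta\int\phi\,\mu_n\,dx$, dominated convergence gives

$$
\mathbb E[\Xi_n\Xi_{n'}]\to\iint\phi(x)\phi(x')\Psi(x,x')\,dx\,dx'.
$$

Hence $\Xi_n$ is Cauchy in $L^2$. Given the inputs, these variables are jointly centred Gaussian, and so are their limits. ∎

### A.4 Variance limit proofs

From now on $n'=n$ and $t=ne^{-s}$. Let $A_t$ be the event that both walkers are alive, at different sites, and $X'_t$ is not one of the $m$ nearest neighbours of $X_t$ among the other points present. Define

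$$
a(s)=\mathbb E[\rho^{J_t};M_t],\qquad b(s)=\mathbb E[\rho^{J_t};\text{both alive}],\qquad h(s)=\mathbb E[\rho^{J_t};A_t].
$$

By (5) and $\ell_t\le s$, each is at most $e^{-\eta s}$. Write $\epsilon(t)=2^me^{-t/2}$.

**Lemma 10 (Conservation law).** *Let $x=x'$. For either rule,*

$$
a'=-\Big(1-\frac{\rho^2}m\Big)a+\frac{2\rho}m(b-a-h)+O(\epsilon(t)),\qquad b'=-2\eta b+\eta^2a+O(\epsilon(t)). \tag{11}
$$

*For the standard rule and $0\le L\le\log n$,*

$$
v_\infty+v_\infty\int_0^La+\sigma_f^2b(L)+\sigma_\xi^2a(L)=\sigma_f^2+\sigma_\xi^2-2\eta\sigma_f^2\int_0^Lh+O(\epsilon(ne^{-L})). \tag{12}
$$

*Proof.* The event $|S_t|\le m$ contributes $O(\epsilon(t))$, by (4). Off this event no walker has died, and none can die at the next deletion.

Walkers at one site jump together at rate one. They gain a factor $\rho^2$ and remain together with probability $1/m$. Walkers at different sites each jump at rate one and gain a factor $\rho$. A jumping walker lands on the other with probability $1/m$ if the other is among its neighbours, and cannot do so otherwise. The walkers are exchangeable, so (11) follows.

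For the standard rule, $\rho/m=\gamma$, $\lambda\gamma=\eta$ and $v_\infty=\sigma_f^2(\lambda+\eta)$. Put $H=\sigma_f^2b+\sigma_\xi^2a$. The terms in $b$ cancel in $H'$, leaving

$$
H'=-v_\infty a-2\eta\sigma_f^2h+O(\epsilon(t)).
$$

Up to $O(\epsilon(n))$, we have $H(0)=\rho^2(\sigma_f^2+\sigma_\xi^2/m)=\rho\sigma_f^2$. Also $v_\infty+\rho\sigma_f^2=\sigma_f^2+\sigma_\xi^2$. Integrating gives (12). ∎

**Lemma 11 (Many neighbours).** *Let $x=x'$ be interior. If $m\to\infty$, $t/m\to\infty$ and $n/t\to\infty$, then $Q(A_t)\to1-\kappa_d$ for either rule.*

*Proof.* Centre space at $x$ and measure lengths in units of $r_t\to0$, where $t\,g(x)\operatorname{vol}B(0,r_t)=m$. Fix $z\ge0$. By the law of large numbers, the counting measure of $S_{te^z}$, divided by $m$, converges vaguely in probability to $e^z\,\mathrm{Leb}/\operatorname{vol}B(0,1)$.

It follows that, in probability and uniformly over departure points in bounded sets, the neighbour radius tends to $e^{-z/d}$ and the law of a step tends to that of $e^{-z/d}U_1$. Adding or removing the two occupied sites does not affect this. By Lemma 7, the rescaled positions at time $te^z$ have mean norm at most $Ke^{-z/d}$. By (4), the probability of a death tends to zero.

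The walkers start together with probability at most $1/m$. They come together at rate at most $2/m$, and they separate at rate at least $\rho^2(1-1/m)\ge1/2$ for large $m$. So at any given time they are together with probability at most $4/m$. When apart, each jumps at rate $\rho\to1$.

Fix $\zeta\in\mathbb R^d$. Let $\chi(z)$ be the characteristic function at $\zeta$ of the rescaled difference $X_{te^z}-X'_{te^z}$, with deaths contributing zero. Let $\varphi$ be the characteristic function of $U_1$. Dynkin's formula and the preceding facts give

$$
-\chi'(z)=2\{\varphi(e^{-z/d}\zeta)-1\}\chi(z)+o(1),
$$

where the error is bounded and tends to zero for each $z$. Also $|\chi(z)-1|\le K|\zeta|e^{-z/d}+o(1)$. Solve on $[0,z]$, pass to the limit, and then let $z\to\infty$. This gives

$$
\chi(0)\to\exp\Big(2\int_0^\infty\{\varphi(e^{-z/d}\zeta)-1\}\,dz\Big).
$$

By Campbell's formula this is the characteristic function of $Y$ in (3). Conditioning on everything except $U_1$ shows that $Y$ has a density. The neighbour radius at time $t$ tends to one, so $Q(A_t)\to\mathbb P(|Y|>1)$. ∎

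*Proof of Theorem 4.* Take $p$ from Lemma 8 and put $L=\log(n/n_0)$. Stopping the expansion that led to (7) at the seed gives

$$
C_n(x,x')=\int_{n_0}^n\mathbb E[\rho^{J_t}W_t\bar v_t;M_t]\,\frac{dt}t+\mathbb E\Big[\rho^{J_{n_0}}W_{n_0}\big\{\sigma_f^2c(X_{n_0},X'_{n_0})+\sigma_\xi^21_{M_{n_0}}\big\}\Big],
$$

where paths with a dead walker contribute zero.

The total multiplier of $Z$ on the right of (5) is at most one. By Lemma 8, replacing $W_t\bar v_t$ by $v_\infty$ and $W_{n_0}$ by $1$ on surviving paths therefore costs $O(n_0^{-\beta})$. Positive semidefiniteness and the Hölder assumption make $c$ uniformly continuous. So by Lemma 7, replacing $c(X_{n_0},X'_{n_0})$ by $c(x,x')$ costs $o(1)$. Whether or not $x=x'$, we obtain

$$
C_n(x,x')=v_\infty\int_0^La+\sigma_f^2c(x,x')\,b(L)+\sigma_\xi^2a(L)+o(1). \tag{13}
$$

Also $\mathbb E\,v_n(x)=v_\infty+o(1)$ by Lemma 8, and $\epsilon(n_0)\to0$.

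*Distinct points.* By Lemma 7, the $Q$-probability of a meeting at any time $\ge t$ is $O(m/t)$. Hence $a(L)$ and $\int_0^La$ are $O(m/n_0)$, and $Q(\ell_{n_0}=0)\to1$. By (5), $b(L)=e^{-2\eta L}+o(1)$. Since $\eta L\to\lambda\theta$ for the standard rule and $\eta=0$ for the debiased rule, (13) gives both covariance limits.

*Variance, standard rule.* Equations (12) and (13) give

$$
V_n(x)=\sigma_f^2+\sigma_\xi^2-2\sigma_f^2\int_0^{\eta L}h(z/\eta)\,dz+o(1).
$$

Fix $0<z<\lambda\theta$. At $s=z/\eta$ we have $\eta^2\ell_t\le\eta z\to0$. So (5) and Lemma 11 give $h(z/\eta)\to(1-\kappa_d)e^{-2z}$. As $h(z/\eta)\le e^{-z}$, dominated convergence yields

$$
V_n(x)\to\sigma_f^2+\sigma_\xi^2-\sigma_f^2(1-\kappa_d)(1-e^{-2\lambda\theta}).
$$

*Variance, debiased rule.* Here $b=1+O(\epsilon(t))$, so (11) becomes

$$
a'=-(1+1/m)\,a+\tfrac2m(1-h)+O(\epsilon(t)).
$$

Since $a(0)\le1/m$, it follows that $a=O(1/m)$ on $[0,L]$. Integrating,

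$$
(1+1/m)\int_0^La=2\int_0^{L/m}\{1-h(mz)\}\,dz+o(1)\to2\kappa_d\theta.
$$

The last step uses Lemma 11, together with Fatou's lemma when $\theta=\infty$. Substitute into (13) and use $v_\infty\to\sigma_\xi^2$. ∎

*Proof of Theorem 3.* Fix $m$ and take $x'=x$. By (5), $\rho^2n^{-2\eta}I=\int_0^\infty a$. So (9) with $u=n$, together with Lemma 8, gives

$$
V_n(x)=v_\infty+v_\infty\int_0^\infty a+o(1).
$$

Rescale space about $x$ by the factor $(ng(x))^{1/d}$. On each fixed ball, $S_n$ converges in total variation to a unit-rate Poisson process. The law of the walkers under $\mathbb P$ is the case $\rho=1$ of $Q$, so Lemma 7 and its bound on $\xi_t$ apply. For fixed $s$, they show that a sufficiently large ball determines $J_t$ and $A_t$ with probability arbitrarily close to one, uniformly in large $n$. Hence $h(s)$ converges to a limit $h_\infty(s)$ depending only on $s,m,d,\lambda$.

In (12), let $n\to\infty$ and then $L\to\infty$, using $a,b,h\le e^{-\eta s}$. This proves the stated limit, with

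$$
\kappa(m,d,\lambda)=1-2\eta\int_0^\infty h_\infty(s)\,ds.
$$

For $m=1$ the walkers never separate, so $\kappa=1$.

For $m\ge2$, fix a unit vector $e_1$. With positive probability, the rescaled points in $B(0,10)$ consist of $m-2$ points near $0$, one near $-e_1$, and a tight cluster of $m+1$ near $2e_1$. With positive conditional probability, $X$ jumps to the cluster, $X'$ jumps to the point near $-e_1$, and none of these points is deleted by log-time $s$. Then $A_t$ holds. Thus $h_\infty(s)>0$ and $\kappa<1$.

Finally, fix a large $m$ and add a seed with $n_0=m^p$. By (5) and Lemma 8, both the seed term and the part of (7) below $n_0$ tend to zero as $n\to\infty$. The seed therefore leaves $\lim_nV_n(x)$ unchanged. For each $m$, choose $n\ge n_0e^{m^2}$ so large that the seeded variance is within $1/m$ of this limit. Theorem 4 with $\theta=\infty$ then gives $\kappa(m,d,\lambda)\to\kappa_d$. ∎
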